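# ONE-PASS SELF-CORRECTION: NEAR-OPTIMAL SUBGROUP D-CALIBRATION OF SURVIVAL MODELS AT VANISHING COST IN LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a post-hoc procedure that calibrates a survival model on every subgroup in a class of VC dimension $V$, at all probability levels at once. It corrects the model repeatedly with one sample of size $n$, moving from low to high probability levels. Suppose the event time is continuous given the covariates, and the fitted cumulative distribution functions (CDFs) are continuous and strictly increasing. Then, under any censoring mechanism, the D-calibration error on each subgroup $B$ is $O(\log n\sqrt{V/(nP(B))})$ with high probability. This is minimax optimal up to the factor $\log n$. The expected censored log-likelihood falls by at most $O(1/n)$, whatever the value of $V$. Under continuous, conditionally independent censoring, two further guarantees hold. If the subgroups include all half-spaces, the output converges to the true conditional CDF in a censoring-weighted $L_2$ norm, without smoothness assumptions. If the inverse censoring weights have finite variation norm, the output is calibrated for the uncensored event time at a nearly root-$n$ rate, although these weights are never estimated. Finally, under unknown censoring, no procedure can guarantee D-calibration while preserving the integrated Brier score.

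## 1 INTRODUCTION

A survival model can be calibrated on average and still misstate the risk of a large group of patients. Post-processing should remove such errors in every relevant subgroup without damaging an accurate model. Right censoring makes this hard, because the censoring mechanism is unknown and can depend on the covariates.

Anonymous (2027) proposed *conditional self-correction* (CoSC), which composes the fitted CDF with its own conditional D-calibration curve. They proved that repeating this step with the population curve converges to the true conditional CDF. They also identified two obstacles with finite data. First, estimation errors can propagate when the sample is reused, so their implementation stops after one step. Second, their estimator smooths over $p$ principal components. Its rate is $n^{-2/(4+p)}\log n$ under smoothness conditions, and its dimension-reduction error need not vanish.

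We remove both obstacles by changing the order in which the data are read. Our procedure builds the corrected CDFs from the bottom up, for all covariate values together. An observed event stays hidden until the predicted quantile for its covariate reaches it. The event then changes the model only at higher probability levels. Each observation is therefore scored by a model that has not seen it, although the final output is a single model. We call this *one-pass self-correction*.

We prove the following for continuous event times and continuous, strictly increasing fitted CDFs.

1. Under any censoring mechanism, the output is D-calibrated on all subgroups of a VC class at the minimax rate, up to a factor $\log n$ (Theorem 1 and Proposition 1).
2. The expected loss in censored log-likelihood is $O(1/n)$, with a universal constant (Theorem 2). No procedure can combine D-calibration with such a guarantee for the integrated Brier score (Proposition 2).
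3. Under continuous, conditionally independent censoring, and with half-spaces among the subgroups, the output is consistent for the true conditional CDF in a censoring-weighted norm (Theorem 3).
4. Under the same censoring assumption, the output is calibrated for the uncensored event time whenever the inverse censoring weights have finite variation norm (Theorem 4).

All proofs are in Appendix A.

## 2 RELATED WORK

**Post-processing of survival models.** D-calibration is due to Haider et al. (2020), and its treatment of censored observations goes back to Efron (1967). Qi et al. (2024a) and Park et al. (2025) target its marginal version. Qi et al. (2024b) evaluate it on the worst slab of the covariate space and give asymptotic guarantees. Ye & Li (2024) apply multicalibration to pseudo-observations.

**Subgroup guarantees without censoring.** Barber et al. (2021) obtain one-sided coverage over a VC class by taking the most conservative groupwise interval. Jung et al. (2023) obtain two-sided coverage under a smoothness condition. Quantile regression (Gibbs et al., 2025) has two-sided error of order $\sqrt{k/n}$ at a single level, up to logarithms, where $k$ is the dimension of the linear span of the groups (Duchi, 2025; Bairaktari et al., 2025). For slabs, $k$ is infinite. Areces et al. (2024) prove a lower bound in terms of VC dimension, and Proposition 1 is a version of it.

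For multicalibration (Hébert-Johnson et al., 2018), online-to-batch conversion gives randomized predictors (Gupta et al., 2022). Noarov & Roth (2026) attain optimal rates for means with deterministic predictors by rounding. Our output is an entire CDF and needs no rounding.

**Calibration and scores.** Without censoring, exact marginal recalibration improves the log score (Rumack et al., 2022), but it can worsen the continuous ranked probability score (arXiv:2612.43267). We know of no earlier procedure with the guarantees of Theorems 1 and 2 together, even without censoring.

**Ideas used here.** Revealing a sample through an adaptively moving boundary comes from statistically equivalent blocks (Tukey, 1947; Fraser, 1951). Portnoy (2003) and Peng & Huang (2008) fit censored quantiles from the bottom up. Our tests are cumulative martingale residuals (Lin et al., 1993), estimated by case-base sampling (Hanley & Miettinen, 2009). The weights follow defensive forecasting (Vovk et al., 2005) and coin betting (Orabona & Pál, 2016). Theorem 3 adapts the integration by parts in the contraction proof of Anonymous (2027) and parallels calibrated multiaccuracy (Gopalan et al., 2023). Theorem 4 is an analogue of universal adaptability (Kim et al., 2022).

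## 3 BACKGROUND ON SURVIVAL ANALYSIS

### 3.1 Data and assumptions

Let $Z\in\mathcal Z\subseteq\mathbb R^d$ be the covariates, $T<\infty$ the event time, and $C\le\infty$ the censoring time. We observe $n\ge4$ independent copies of $(Z,Y,\delta)$, where $Y=T\wedge C$ and $\delta=\mathbb I(T\le C)$. Let $F_z$ and $G_z$ be the conditional CDFs of $T$ and $C$. Write $\bar G_z=1-G_z$ and $P(B)=\mathbb P(Z\in B)$. The fitted model $\hat F_z$ is fixed before the sample is drawn.

- **A.1.** Each $F_z$ is continuous, with $F_z(0)=0$.
- **A.2.** Each $\hat F_z$ is continuous and strictly increasing on $[0,\infty)$, with $\hat F_z(0)=0$.
- **A.3.** $T\perp\!\!\!\perp C\mid Z$, and each $G_z$ is continuous, with $G_z(0)=0$.

Theorems 1 and 2 do not use A.3. We write $\lesssim$ for an inequality up to a universal constant. Functions are jointly measurable, and VC classes satisfy the usual measurability conditions.

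### 3.2 D-calibration

For a model $\Phi=(\Phi_z)$, put $U=\Phi_Z(Y)$ and define

$$q(x)=\mathbb I(U\le x)\Big\{\delta+(1-\delta)\frac{x-U}{1-U}\Big\},\qquad H_B(x)=\mathbb E[q(x)\mid Z\in B].$$

The expectation is over a new observation, with the model held fixed. The model is D-calibrated on $B$ if $H_B(x)=x$ for all $x\in[0,1]$. Without censoring, this says that $\Phi_Z(T)$ is uniform within $B$.

### 3.3 Likelihood

For a post-processed model $\Phi_z=h_z\circ\hat F_z$, the gain in censored log-likelihood is

$$\mathcal L(\Phi)=\mathbb E\Big[\delta\log h_Z'\big(\hat F_Z(Y)\big)+(1-\delta)\log\frac{1-\Phi_Z(Y)}{1-\hat F_Z(Y)}\Big].$$

Thus $\mathcal L(\hat F)=0$, and larger values are better. Mass that $\Phi_z$ places on atoms earns no credit in the first term.

## 4 SUBGROUP CALIBRATION AND THE ONE-PASS CALIBRATOR

### 4.1 Subgroups

Let $\mathcal B$ be a class of subsets of $\mathcal Z$ that contains $\mathcal Z$ and has VC dimension at most $V$, where $V\ge1$. Half-spaces and slabs have $V\lesssim d$.

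We use two time scales, $\chi(z,t)=t$ and $\chi(z,t)=\hat F_z(t)$. A *rectangle with base* $B\in\mathcal B$ is a function

$$\mathbb I(z\in B)\,\mathbb I(\chi(z,t)<c)\quad\text{or}\quad\mathbb I(z\in B)\,\mathbb I(\chi(z,t)\le c),\qquad c\in[0,\infty].$$

The *variation norm* $\|f\|_{\mathcal B}$ of a function $f(z,t)$ is the infimum of the total variation of signed measures that represent $f$ as a mixture of rectangles (cf. Barron, 1993). It is at least $\sup|f|$.

For example, suppose $\mathcal B$ contains all half-spaces, and let $\|\cdot\|_{\rm BV}$ be the supremum norm plus the total variation. For continuous $\varphi_k$ and $h_k$,

$$\Big\|\sum_k\varphi_k(\beta_k^\top z)\,h_k(\chi(z,t))\Big\|_{\mathcal B}\le\sum_k\|\varphi_k\|_{\rm BV}\|h_k\|_{\rm BV}.\tag{1}$$

### 4.2 One-pass calibrator

Put $L=\log n$, $\hat F^0_z=(1-1/n)\hat F_z$, and $\Lambda^0_z=-\log(1-\hat F^0_z)$. Then $\Lambda^0_z\le L$. We index a probability $x$ by its *level* $s=-\log(1-x)$.

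For every $z$, the procedure builds a continuous nondecreasing path $u_z(s)$. The corrected quantile $t_z(s)$ solves $\Lambda^0_z(t_z(s))=u_z(s)$, with $t_z(s)=\infty$ if there is no solution. The path $u_z(s)=s$ reproduces $\hat F^0$. Slowing the path raises the predicted hazard.

**Algorithm 1 (One-pass self-correction).**

1. **Tests.** Use the first $\lfloor n/2\rfloor$ observations as a pilot sample. Let $\mathcal B_0\subseteq\mathcal B$ contain one set for each subset of the pilot covariates that $\mathcal B$ picks out. The tests are
$$g(z,t,s)=\mathbb I(z\in B)\,\mathbb I(\chi(z,t)<c)\,\mathbb I(s<a),$$
with $g=0$ at $t=\infty$. Here $B\in\mathcal B_0$, $\chi$ is either scale, $c$ is $0$, $\infty$ or a pilot value $\chi(z_i,y_i)$, and $a\in\{0,L/n,\dots,L\}$.

2. **Weights.** Pair each test with each $\eta\in\{\pm2^{-k}/L:2\le k\le\lceil\log_2n\rceil\}$. Index the pairs as $(g_j,\eta_j)$, $j\le J$, and set $w_j=1/J$.

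3. **Cases and controls.** Draw independent Poisson variables $N_1,N_2$ with mean $m=n/8$. If $N_1+N_2>n/2$, return $\hat F^0$. Otherwise take $N_1$ unused observations and call the uncensored ones *cases*. Take $N_2$ further observations as *controls*, and give each an independent $\xi\sim\mathrm{Unif}[0,L]$.

4. **Sweep.** Start from $u_z(0)=0$ and increase $s$. The right derivative of $u_z$ is
$$\theta=e^{-\psi}\,\mathbb I(\psi\le n),\qquad\psi=\sum_jw_j\eta_j\,g_j(z,t_z(s),s).\tag{2}$$
A case $(z,y)$ *triggers* at the first $s$ with $t_z(s)\ge y$ and has mark $\ell=1$. A control $(z,y,\xi)$ triggers at $s=\xi$ and has mark $\ell=-L\,\mathbb I(t_z(\xi)\le y)$. When a point with covariate $z$ triggers at $s<L$, update all weights:
$$w_j\leftarrow w_j\{1+\eta_j\,\ell\,g_j(z,t_z(s),s)\}.\tag{3}$$

5. **Output.** Return $\hat F^*_z(t)=1-e^{-\Lambda^*_z(t)}$, where $\Lambda^*_z(t)=\sup\{s:t_z(s)\le t\}$.

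The tests are right-continuous step functions of $u$ and $s$. Each path therefore has $O(n)$ linear pieces, on which all tests and weights are constant, and it has slope one beyond level $L$. The path for a new $z$ is computed from the stored weights. The sweep takes time polynomial in $n$ and $|\mathcal B_0|\le n^V$.

The output is a fixed family of CDFs, each a monotone transformation of $\hat F_z$. It may have atoms and may place mass at $+\infty$.

### 4.3 Theoretical properties

Fix $\alpha\in(0,1)$ and put

$$\epsilon_n=\frac{\{V\log n+\log(1/\alpha)\}\log n}{n}.$$

The algorithm does not depend on $\alpha$. Theorems 1, 3 and 4 hold together on one event of probability at least $1-\alpha$.

**Theorem 1 (Subgroup calibration).** *Assume A.1 and A.2. With probability at least $1-\alpha$, the model $\hat F^*$ satisfies*

$$\sup_{x\in[0,1]}|H_B(x)-x|\lesssim\sqrt{\frac{\epsilon_n}{P(B)}}\qquad\text{for all }B\in\mathcal B\text{ with }P(B)>0.$$

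For slabs and $\alpha=1/n$, the population version of the worst-slab score $\mathrm{Cal}_{\rm ws}$, which is a squared error, is therefore $O(d\log^2n/n)$.

For a function $f(z,t)$, let $\hat F^f$ be the model with cumulative hazard $\int_0^te^{f(z,y)}\,d\Lambda^0_z(y)$.

**Theorem 2 (Likelihood).** *Assume A.1 and A.2. There is a universal constant $c_1$ such that*

$$\mathbb E\,\mathcal L(\hat F^*)\ge-\frac{c_1}{n}.$$

*More generally, every fixed $f$ with $\|f\|_{\mathcal B}\le n-1$ satisfies*

$$\mathbb E\,\mathcal L(\hat F^*)\ge\mathcal L(\hat F^f)-c_1\Big(\frac1n+\|f\|_{\mathcal B}\sqrt{\frac Vn}\,\log^2n\Big).$$

*The expectations are over the sample and the draws in Step 3.*

Both theorems come from the final total weight $W=\sum_jw_j$. Its expectation is $1+m$ times the expected value of a residual that is bounded above and is a lower bound on the likelihood gain over $\hat F^0$. Since $W\ge0$, the expected gain is at least $-1/m$. Since the residual is bounded, $W$ is polynomial in $n$ with high probability, whereas a badly failed test would have an exponentially large weight.

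We next measure the distance to the true conditional CDF by

$$\mathcal D=\mathbb E_Z\int_0^\infty\{\hat F^*_Z(t)-F_Z(t)\}^2\,\{dG_Z(t)+\bar G_Z(t)\,dF_Z(t)\}.$$

The $dG_Z$ term is the squared norm of Anonymous (2027), averaged over $Z$ and with no time horizon. Without censoring, $\mathcal D$ is the mean Cramér–von Mises distance.

**Theorem 3 (Recovery of the conditional CDF).** *Assume A.1–A.3. With probability at least $1-\alpha$,*

$$\mathcal D\lesssim\inf_f\Big\{(1+\|f\|_{\mathcal B})\sqrt{\epsilon_n}+\Big(\mathbb E_Z\sup_t|F_Z(t)-f(Z,t)|^2\Big)^{1/2}\Big\}.$$

*If $\mathcal B$ is fixed and contains all half-spaces, then $\mathcal D\to0$ in probability for every fixed distribution satisfying A.1 and A.3.*

So no dimension-reduction error remains. If the true calibration map has the form (1) with a finite right side, then $\mathcal D^{1/2}$ is of order $(V/n)^{1/4}$, up to logarithms. The directions $\beta_k$ need not be known.

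D-calibration imputes censored outcomes from the model itself, so it need not imply calibration for $T$. For $\tau\in(0,\infty]$, let $H^\tau_B$ be the calibration curve of $\hat F^*$ under complete follow-up to $\tau$. It is obtained by replacing $(Y,\delta)$ with $(T\wedge\tau,\mathbb I(T\le\tau))$. In particular, $H^\infty_B(x)=\mathbb P(\hat F^*_Z(T)\le x\mid Z\in B)$.

**Theorem 4 (Calibration for the uncensored time).** *Assume A.1–A.3. With probability at least $1-\alpha$,*

$$\sup_x|H^\tau_B(x)-x|\lesssim\Big\|\frac{\mathbb I(z\in B)\,\mathbb I(t\le\tau)}{\bar G_z(t)}\Big\|_{\mathcal B}\frac{\sqrt{\epsilon_n}}{P(B)}$$

*for every $\tau$ and every measurable $B$ with $P(B)>0$ for which the norm is finite.*

Suppose $\mathcal B$ contains $B$ and its intersections with all half-spaces. If censoring follows a Cox model, then

$$1/\bar G_z(t)=\sum_{k\ge0}\Gamma(t)^ke^{k\beta^\top z}/k!,$$

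where $\Gamma$ is the baseline cumulative hazard. Writing each monotone factor as a mixture of steps bounds the norm by $2/\inf_z\bar G_z(\tau)$. The norm is also finite for every nonparametric mechanism in which $1/\bar G$ has the form (1) on $[0,\tau]$ with a finite right side.

## 5 LOWER BOUNDS

A *procedure* is any rule, possibly randomized, that maps the fitted model and $n$ observations to a family of CDFs. The first bound shows that Theorem 1, with $\alpha=1/n$, is optimal up to the factor $\log n$.

**Proposition 1.** *Suppose $\mathcal B$ shatters $V\ge2$ points, and let $0<\kappa\le1/2$. For every procedure there is an uncensored distribution satisfying A.1 under which*

$$\mathbb E\sup_{B\in\mathcal B:\,P(B)\ge\kappa}|H_B(1/2)-1/2|\gtrsim\min\Big\{1,\sqrt{\frac V{n\kappa}}\Big\}.$$

The second shows that the likelihood in Theorem 2 cannot be replaced by the integrated Brier score

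$$\mathrm{IBS}(\Phi)=\mathbb E\int_0^\tau\{\Phi_Z(t)-\mathbb I(T\le t)\}^2dt.$$

**Proposition 2.** *Let $\mathcal Z=\mathbb R$, $\hat F_z(t)=1-e^{-t}$ and $\tau=\log2$. There is a universal $c_2>0$ with the following property. For every $n$ and every procedure with output $\Phi$, some distribution satisfying A.1, A.3 and $\bar G_z\ge1/2$ has*

$$\mathbb E|H_{\mathcal Z}(1/2)-1/2|\ge c_2\qquad\text{or}\qquad\mathbb E\,\mathrm{IBS}(\Phi)\ge\mathrm{IBS}(\hat F)+c_2.$$

## 6 CONCLUSION

Self-correction can be repeated on one sample without overfitting if each correction acts only above the level at which its observation was revealed. Under A.1 and A.2, this gives near-optimal subgroup D-calibration at an expected likelihood cost of $O(1/n)$. With A.3 and half-space tests, it also recovers the true conditional CDF in the distance $\mathcal D$.

Several limitations remain. The upper and lower calibration bounds differ by $\log n$. The likelihood guarantee holds in expectation over the sample. For slabs, the running time is exponential in $d$. We prove nothing about the concordance index and report no experiments.

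## REFERENCES

Anonymous. Post-hoc self-correction for conditional calibration of survival models. Submitted to *ICLR*, 2027.

F. Areces, C. Cheng, J. Duchi, and R. Kuditipudi. Two fundamental limits for uncertainty quantification in predictive inference. *COLT*, 2024.

arXiv:2612.43267. When does conformal recalibration improve proper scores? Preprint.

K. Bairaktari, J. Wu, and Z. S. Wu. Kandinsky conformal prediction: Beyond class- and covariate-conditional coverage. arXiv:2502.17264, 2025.

R. F. Barber, E. Candès, A. Ramdas, and R. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

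J. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.

B. Efron. The two sample problem with censored data. *Fifth Berkeley Symposium*, 1967.

D. A. S. Fraser. Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.*, 1951.

I. Gibbs, J. Cherian, and E. Candès. Conformal prediction with conditional guarantees. *JRSS B*, 2025.

P. Gopalan, L. Hu, M. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

V. Gupta, C. Jung, G. Noarov, M. Pai, and A. Roth. Online multivalid learning. *ITCS*, 2022.

H. Haider, B. Hoehn, S. Davis, and R. Greiner. Effective ways to build and evaluate individual survival distributions. *JMLR*, 2020.

J. Hanley and O. Miettinen. Fitting smooth-in-time prognostic risk functions via logistic regression. *Int. J. Biostat.*, 2009.

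Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration. *ICML*, 2018.

C. Jung, G. Noarov, R. Ramalingam, and A. Roth. Batch multivalid conformal prediction. *ICLR*, 2023.

M. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability. *PNAS*, 2022.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

D. Y. Lin, L. J. Wei, and Z. Ying. Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika*, 1993.

G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

J. Park, D. Kim, C. Kim, H. Park, S. Kang, and G. Kim. KSP: Kolmogorov–Smirnov metric-based post-hoc calibration for survival analysis. *NeurIPS*, 2025.

L. Peng and Y. Huang. Survival analysis with quantile regression models. *JASA*, 2008.

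S. Portnoy. Censored regression quantiles. *JASA*, 2003.

S. Qi, Y. Yu, and R. Greiner. Conformalized survival distributions. *ICML*, 2024a.

S. Qi, Y. Yu, and R. Greiner. Toward conditional distribution calibration in survival prediction. *NeurIPS*, 2024b.

A. Rumack, R. Tibshirani, and R. Rosenfeld. Recalibrating probabilistic forecasts of epidemics. *PLoS Comput. Biol.*, 2022.

J. Tukey. Non-parametric estimation II. *Ann. Math. Statist.*, 1947.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

H. Ye and H. Li. Multicalibration for modeling censored survival data with universal adaptability. Preprint, 2024.

## APPENDIX

## A THEORETICAL RESULTS AND PROOFS

### A.1 Residuals

Hold the output fixed. For a new observation, let $X=\Lambda^*_Z(Y)$. Then $X\ge s$ if and only if $t_Z(s)\le Y$.

By Assumptions A.1 and A.2, on $\{\delta=1\}$ the value $\Lambda^0_Z(Y)$ almost surely avoids the finitely many values that $u_Z$ takes at the ends of its pieces. On this event, $X$ is also the first level at which $t_Z$ reaches $Y$, and $\theta=e^{-\psi}$ with $\psi\le n$ there. Likewise, $\mathbb P(\delta=1,X=a)=0$ for every $a$.

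For a bounded function $g(z,t,s)$, define

$$\mathrm{Obs}(g)=\mathbb E[\delta\,\mathbb I(X<L)\,g(Z,Y,X)],\qquad\mathrm{Pred}(g)=\mathbb E\int_0^{X\wedge L}g(Z,t_Z(s),s)\,ds,$$

and $R(g)=\mathrm{Obs}(g)-\mathrm{Pred}(g)$.

Let $\rho(B)$ be the supremum of $|R(f\,\mathbb I(s<a))|$ over $a\le L$ and rectangles $f$ with base $B$. Put $\rho=\sup_B\rho(B)$, so that $\rho\le L$. Define

$$k_a(s)=e^{s-a}\,\mathbb I(s<a)=\mathbb I(s<a)-\int_0^ae^{b-a}\,\mathbb I(s<b)\,db.$$

For $a\le L$, Fubini's theorem gives

$$|R(f)|\le\|f\|_{\mathcal B}\,\rho,\qquad|R(fk_a)|\le2\|f\|_{\mathcal B}\,\rho.\tag{4}$$

Let $x=1-e^{-a}$. Checking the cases $X\le a$ and $X>a$ shows that

$$q(x)-x=\delta\,\mathbb I(X\le a)\,e^{X-a}-\int_0^{X\wedge a}e^{s-a}ds.\tag{5}$$

Hence, for $a\le L$,

$$P(B)\,|H_B(x)-x|=|R(\mathbb I_Bk_a)|\le2\rho(B).\tag{6}$$

Since $q(x)\le\mathbb I(X\le a)$, taking $B=\mathcal Z$ gives

$$\mathbb P(X>a)\le e^{-a}+2\rho,\qquad a\le L.\tag{7}$$

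Regard $\psi$ as a function of $(z,t,s)$, using the weights in force at level $s$. We have $\psi\le n$ at events and $-\psi\le\theta$ everywhere. Also $\int_0^X\theta\,ds=\Lambda^0_Z(Y)\le L$. Therefore

$$R(\psi)\le n+L.\tag{8}$$

If Step 3 returns $\hat F^0$, we take $\psi=0$ and $u_z(s)=s$. All the statements above remain true.

### A.2 From the sample to the population

The *idealized sweep* has an unlimited supply of observations and never stops in Step 3. By the Poisson Chernoff bound, it differs from Algorithm 1 with probability at most $(e/4)^{n/4}\le e^{-n/11}$.

**Lemma 1.** *Condition on the pilot sample. The final weights of the idealized sweep satisfy*

$$\mathbb EW=1+m\,\mathbb ER(\psi)\tag{9}$$

*and, for each $j$,*

$$\mathbb E\Big[\frac1{Jw_j}\exp\Big(m\eta_jR(g_j)-2m\eta_j^2\{\mathrm{Obs}(g_j)+L\,\mathrm{Pred}(g_j)\}\Big)\Big]\le1.\tag{10}$$

*Proof.* **One round.** Let $\Pi$ be a Poisson process with finite intensity $\mu$. Let $\sigma\ge0$ be a function with $\mu(\sigma=r)=0$ for all $r<L$. Put $\sigma^*=L\wedge\min_\Pi\sigma$. Let $o^*$ be the minimizing point when $\sigma^*<L$, and set $h(o^*)=0$ otherwise.

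The Mecke formula (Last & Penrose, 2017, Theorem 4.1) states that

$$\mathbb E\sum_{o\in\Pi}\phi(o,\Pi\setminus o)=\int\mathbb E\phi(o,\Pi)\,\mu(do)\qquad\text{for }\phi\ge0.$$

Apply it to the event that no other point has a smaller value of $\sigma$. It shows that $o^*$ has law $e^{-\mu(\sigma<\sigma(o))}\mu(do)$ on $\{\sigma<L\}$. It also shows that, given $o^*$, the other points are Poisson with intensity $\mu$ restricted to $\{\sigma>\sigma^*\}$. For bounded $h$, it follows that

$$\mathbb Eh(o^*)=\mathbb E\int_{\sigma<\sigma^*}h\,d\mu,\qquad\mathbb E\exp\Big(h(o^*)-\int_{\sigma<\sigma^*}(e^h-1)\,d\mu\Big)=1.\tag{11}$$

The first identity uses $\mathbb P(\sigma^*>r)=e^{-\mu(\sigma\le r)}$ for $r<L$. With $\mu'=e^h\mu$, the second expectation equals

$$\int_{\sigma<L}e^{-\mu'(\sigma<\sigma(o))}\mu'(do)+e^{-\mu'(\sigma<L)}=1.$$

**All rounds.** The cases and controls form a Poisson process. Its intensity $\mu$ is $m\,\mathbb P(dz,dy,\delta=1)$ for cases and $m\,\mathbb P(dz,dy)\,d\xi/L$ for controls.

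A round runs from one trigger to the next, or to level $L$. At its start, continue all paths with the current weights frozen, and let $\sigma(o)$ be the resulting trigger level of a possible point $o$. This function depends only on earlier rounds. Its level sets are $\mu$-null, because $\xi$ is continuous and a case with $\sigma=r$ must have $y=t_z(r)$.

By induction, given the earlier rounds, the untriggered points are Poisson with intensity $\mu$ restricted to the region not yet swept. So (11) applies conditionally in each round.

Later updates never change a path below the current level. A point swept in a round therefore has the same trigger level, position $(z,t,s)$ and mark under the final paths. Up to null sets, the swept regions partition the points whose final trigger level is below $L$. For a function $h$ of position and mark that vanishes when $\ell=0$, the integrals over the swept regions thus add up to

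$$\nu(h)=m\,\mathrm{Obs}\big(h(\cdot,1)\big)+\frac mL\,\mathrm{Pred}\big(h(\cdot,-L)\big).\tag{12}$$

In particular, $\nu(\ell g)=mR(g)$.

**Proof of (9).** By (3), each trigger changes the total weight by $\ell\psi$, where $\psi$ uses the weights of the current round. Since $|\eta_j\ell|\le1/4$, the weights stay positive, and the absolute changes sum to at most $(5/4)^{N_1+N_2}$. This is integrable. Apply the first identity in (11) to the positive and negative parts of $\ell\psi$, sum over rounds, and use (12).

**Proof of (10).** Put $\zeta=\eta_j\ell g_j$ and $h=-\log(1+\zeta)$. The values of $h$ at the triggers sum to $-\log(Jw_j)$. Multiplying the second identity in (11) over rounds and using Fatou's lemma gives

$$\mathbb E\big[(Jw_j)^{-1}e^{-\nu(e^h-1)}\big]\le1.$$

Finally, $e^h-1\le-\zeta+2\zeta^2$, and (12) evaluates $\nu(\zeta)$ and $\nu(\zeta^2)$. □

### A.3 Proof of Theorem 1

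**Lemma 2.** *With probability at least $1-\alpha$, the output of Algorithm 1 satisfies*

$$\rho(B)\lesssim\sqrt{P(B)\epsilon_n}+\epsilon_n\qquad\text{for all }B\in\mathcal B.$$

*Proof.* If $e^{-n/11}>\alpha/4$, then $\epsilon_n\ge L/11$, and the claim follows from $\rho\le L$. Otherwise we may work with the idealized sweep at a cost of $\alpha/4$ in probability.

**The chosen tests.** By (8) and (9), $\mathbb EW\le1+m(n+L)\le n^2$. Hence $W\le4n^2/\alpha$ except with probability $\alpha/4$. Apply Markov's inequality to (10), with a union bound over $j$. Except with further probability $\alpha/4$, all $j$ satisfy

$$m\eta_jR(g_j)-2m\eta_j^2\{\mathrm{Obs}(g_j)+L\,\mathrm{Pred}(g_j)\}\le Q:=\log\frac{16J^2n^2}{\alpha^2}.$$

Sauer's lemma gives $\log J\lesssim V\log n$, so $LQ/m\lesssim\epsilon_n$.

Fix a test $g$, and take $\eta=\pm2^{-k}/L$ with the sign of $R(g)$. Since $\mathrm{Pred}(g)\le\mathrm{Obs}(g)+|R(g)|$,

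$$|R(g)|\le2^{1-k}\{2\,\mathrm{Obs}(g)+|R(g)|\}+2^kLQ/m.$$

As $k\ge2$, this gives $|R(g)|\lesssim2^{-k}\mathrm{Obs}(g)+2^k\epsilon_n$. The number $\min\{1/4,\sqrt{\epsilon_n/\mathrm{Obs}(g)}\}$ lies in $[1/n,1/4]$, so some allowed $2^{-k}$ is within a factor two of it. Thus

$$|R(g)|\lesssim\sqrt{\mathrm{Obs}(g)\,\epsilon_n}+\epsilon_n.\tag{13}$$

**All rectangles.** We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a class of VC dimension $V'\ge1$, with probability at least $1-\alpha'$, every member that contains none of $n_0\ge2$ independent sample points has probability $\lesssim\{V'\log n_0+\log(1/\alpha')\}/n_0$.

Apply it to symmetric differences of sets in $\mathcal B$, which have VC dimension $\lesssim V$, and to intervals on both time scales. Except with probability $\alpha/4$, there is $\gamma\lesssim\epsilon_n/L$ such that:

- every $B\in\mathcal B$ has some $B'\in\mathcal B_0$ with $P(B\triangle B')\le\gamma$;
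- $\mathbb P(\delta=1,\ c^-\le\chi(Z,Y)\le c^+)\le\gamma$ for consecutive thresholds $c^-,c^+$.

The endpoints in the second statement carry no event probability, by Assumptions A.1 and A.2.

Write $R(B,c,a)$ for the residual of $\mathbb I(z\in B)\mathbb I(\chi<c)\mathbb I(s<a)$. Replacing $B$ by $B'$ changes it by at most $(1+L)\gamma$. Let $c^\pm$ and $a^\pm$ be the grid neighbours of $c$ and $a$. Both Obs and Pred increase with $c$ and with $a$. Moving $c$ to a neighbour changes Obs by at most $\gamma$, and moving $a$ to a neighbour changes Pred by at most $L/n$. Therefore

$$R(B',c^+,a^-)-\gamma-\frac Ln\le R(B',c,a)\le R(B',c^-,a^+)+\gamma+\frac Ln.$$

Both outer tests are chosen tests with $\mathrm{Obs}\le P(B)+\gamma$, so (13) gives the claim. Rectangles defined by $\chi\le c$ follow by dominated convergence. □

Combine Lemma 2 with (6). For $x\le1-1/n$,

$$|H_B(x)-x|\lesssim\sqrt{\epsilon_n/P(B)}+\epsilon_n/P(B).$$

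The left side is at most one, so the second term can be dropped. Since $H_B$ is nondecreasing and at most one, larger values of $x$ add at most $1/n$. This proves Theorem 1. □

### A.4 Proof of Theorem 2

The log-likelihood ratio of $\hat F^0$ to $\hat F$ is pointwise at least $\log(1-1/n)$. So $\mathcal L(\hat F^0)\ge-2/n$, and the first claim follows from the second with $f=0$.

The log-likelihood ratios of $\hat F^*$ and $\hat F^f$ to $\hat F^0$ are bounded. If $\mathcal L(\hat F^0)=\infty$, there is nothing to prove, so assume it is finite.

Put $b=\|f\|_{\mathcal B}$. For a new observation, the log-likelihood ratio of $\hat F^*$ to $\hat F^f$ is almost surely

$$\delta(\psi-f)-X+\int_0^Ye^f\,d\Lambda^0_Z=\delta(\psi-f)+\int_0^X(\theta e^f-1)\,ds.$$

The first term is evaluated at $(Z,Y,X)$, and the last integral runs along the path.

We have $\theta e^f-1\ge f-\psi$. When $\psi\le n$, this is $e^y-1\ge y$. When $\psi>n$, it follows from $f\le n-1$. Beyond level $L$ we have $\psi=0$ and $\theta=1$, so $X-L\le\Lambda^0_Z(Y)\le L$. By (4) and (7),

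$$\begin{aligned}\mathcal L(\hat F^*)-\mathcal L(\hat F^f)&\ge R(\psi)-R(f)-b(1+L)\,\mathbb P(X>L)\\&\ge R(\psi)-b\rho-b(1+L)(1/n+2\rho).\end{aligned}\tag{14}$$

In the idealized sweep, (9) and $W\ge0$ give $\mathbb ER(\psi)\ge-1/m$. By (8), Algorithm 1 therefore satisfies

$$-\mathbb ER(\psi)\le8/n+(n+L)e^{-n/11}\lesssim1/n.$$

This proves the case $f=0$ for every $V$.

If $V\log^2n\le n$, then Lemma 2 with $\alpha=1/n$ and the bound $\rho\le L$ give $\mathbb E\rho\lesssim\sqrt{V/n}\,\log n$. Substituting in (14) proves the claim. If $V\log^2n>n$, the claim follows from the case $f=0$, because

$$\mathcal L(\hat F^f)-\mathcal L(\hat F^0)=\mathbb E\Big[\delta f+\int_0^Y(1-e^f)\,d\Lambda^0_Z\Big]\le b(1+L).\qquad\square$$

### A.5 Proof of Theorem 3

Since $\mathcal D\le2$, we may assume $\epsilon_n\le1$. Work on the event of Lemma 2, where $\rho\lesssim\sqrt{\epsilon_n}$.

**An identity for the error.** Define

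$$p_z(s)=F_z(t_z(s)),\qquad\Delta_z(s)=p_z(s)-(1-e^{-s}),\qquad r_z(s)=e^s\Delta_z(s).$$

These functions are continuous, have bounded variation on $[0,L]$, and vanish at zero. Below, $G$ and $\bar G$ are evaluated at $t_Z(s)$, with their limits used at $t=\infty$.

Given $Z=z$, the level at which $t_z$ first reaches $T$ has CDF $p_z$. By Assumption A.3, $\mathbb P(X\ge s\mid Z=z)=\bar G\,(1-p_z(s))$. Hence, for bounded $g$,

$$R(g)=\mathbb E_Z\int_0^Lg\,\bar G\,\{dp_Z-(1-p_Z)\,ds\}=\mathbb E_Z\int_0^Lg\,\bar G\,e^{-s}\,dr_Z.\tag{15}$$

Take $g^*(z,t,s)=F_z(t)-(1-e^{-s})$, which equals $e^{-s}r_z(s)$ along the path. Integration by parts gives

$$R(g^*)=\frac12\,\mathbb E_Z\int_0^L\bar G\,e^{-2s}\,d(r_Z^2)=\mathbb E_Z\Big[\frac{I_1}2+I_2+\frac{I_3}2\Big],\tag{16}$$

where

$$I_1=(\bar G\Delta_Z^2)(L),\qquad I_2=\int_0^L\bar G\Delta_Z^2\,ds,\qquad I_3=\int_0^L\Delta_Z^2\,dG.$$

**Comparison with $\mathcal D$.** All but finitely many $t<t_z(L)$ equal $t_z(s)$ for exactly one $s$, and then $F_z(t)-\hat F^*_z(t)=\Delta_z(s)$. These times contribute $I_3+\int_0^L\bar G\Delta_Z^2\,dp_Z$ to the integral in $\mathcal D$. Since $dp_Z=d\Delta_Z+e^{-s}ds$ and $|\Delta_Z|\le1$,

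$$\int_0^L\bar G\Delta_Z^2\,dp_Z\le I_2+\frac13\int_0^L\bar G\,d(\Delta_Z^3)\le I_2+\frac{I_1+I_3}3.$$

For $t\ge t_z(L)$, both $1-\hat F^*_z(t)$ and $1-F_z(t)$ lie in $[0,1/n+|\Delta_z(L)|]$. These times have measure at most $2\bar G_z(t_z(L))$, so they contribute at most $4I_1+4/n^2$. By (16),

$$\mathcal D\le9R(g^*)+4/n^2.\tag{17}$$

**Bounding $R(g^*)$.** For $s<L$, we have $1-e^{-s}=\int_0^Le^{-a}\,\mathbb I(a\le s)\,da$. So $|R(1-e^{-s})|\le2\rho$.

Fix $f$ and put $\omega(z)=\sup_t|F_z(t)-f(z,t)|$, so that $\omega\le1+\|f\|_{\mathcal B}$. By (4),

$$R(g^*)\le(2+\|f\|_{\mathcal B})\rho+\mathbb E[\omega(Z)(1+X\wedge L)].$$

Let $a_0=\frac12\log(1/\epsilon_n)\in[0,L]$. By (7), $\mathbb P(X>a)\lesssim e^{-a}$ for $a\le a_0$, so $\mathbb E(1+X\wedge a_0)^2\lesssim1$. Moreover,

$$\mathbb E(X\wedge L-a_0)_+=\mathrm{Pred}\big(\mathbb I(s\ge a_0)\big)\le\mathbb P(X>a_0)+2\rho\lesssim\sqrt{\epsilon_n}.$$

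The Cauchy–Schwarz inequality now gives

$$\mathbb E[\omega(Z)(1+X\wedge L)]\lesssim\{\mathbb E\omega(Z)^2\}^{1/2}+(1+\|f\|_{\mathcal B})\sqrt{\epsilon_n}.$$

Together with (17), this proves the bound.

**Consistency.** Replace $F_z$ by its step approximation on a finite time grid. As the grid is refined and extended, the uniform error tends to zero for each $z$ by continuity, and hence in $L_2(P)$.

The span of the half-space indicators is dense in $L_2(P)$. Indeed, if $h$ is orthogonal to all of them, then the signed measure $h\,dP$ has zero one-dimensional projections, so it vanishes by the Cramér–Wold theorem. Approximate each of the finitely many coefficients of the step function in this span. This gives a fixed $f$ with finite variation norm and arbitrarily small $\mathbb E\omega(Z)^2$. Take $\alpha=1/n$ and let $n\to\infty$. □

### A.6 Proof of Theorem 4

Let $f(z,t)=\mathbb I(z\in B)\mathbb I(t\le\tau)/\bar G_z(t)$, with value zero where the numerator vanishes. Since $\|f\|_{\mathcal B}\ge1$, we may assume $\epsilon_n\le1$.

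Apply (5) to the observation $(T\wedge\tau,\mathbb I(T\le\tau))$. For $x=1-e^{-a}$ with $a\le L$,

$$P(B)\{H^\tau_B(x)-x\}=\mathbb E_Z\Big[\mathbb I(Z\in B)\int_0^Lk_a(s)\,\mathbb I(t_Z(s)\le\tau)\{dp_Z-(1-p_Z)\,ds\}\Big].$$

By (15), the right side equals $R(fk_a)$. By (4) and Lemma 2, its absolute value is $\lesssim\|f\|_{\mathcal B}\sqrt{\epsilon_n}$. As before, values $x>1-1/n$ add at most $1/n$ to the error. □

### A.7 Proof of Proposition 1

Let $z_0,\dots,z_k$ be shattered, with $k=V-1$. Give each of $z_1,\dots,z_k$ probability $2\kappa/k$, and give $z_0$ the rest, with $T$ uniform on $[0,1]$ there. Put $\gamma=\min\{1/2,\sqrt{k/(12n\kappa)}\}$. For independent uniform signs $\sigma_j$, let

$$F_{z_j}(t)=t+\sigma_j\gamma\min(t,1-t),\qquad t\in[0,1].$$

For any output $\Phi$, the set $\{t\in[0,1]:\Phi_{z_j}(t)\le1/2\}$ is an initial interval, of length $c_j$ say. The calibration error at $z_j$ is $e_j=F_{z_j}(c_j)-1/2$. For fixed $c_j$, the values of $|e_j|$ under the two signs sum to

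$$2\max\{|c_j-1/2|,\ \gamma\min(c_j,1-c_j)\}\ge\gamma/2.$$

The laws of the sample before and after flipping $\sigma_j$ have Kullback–Leibler divergence at most $n(2\kappa/k)3\gamma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaging over the signs therefore gives $\mathbb E|e_j|\ge\gamma/8$.

Let $A$ be the larger of $\{j:e_j\ge0\}$ and $\{j:e_j<0\}$. Then

$$\sum_j|e_j|\le2\Big|\sum_{j\in A}e_j\Big|+\Big|\sum_je_j\Big|.$$

The sets $\{z_j:j\in A\}$ and $\{z_1,\dots,z_k\}$ are both picked out by $\mathcal B$, and both have probability at least $\kappa$. One of them has calibration error at least $\sum_j|e_j|/(3k)$. The average of this quantity is at least $\gamma/24$, so some choice of signs attains the bound. □

### A.8 Proof of Proposition 2

Express times on the scale $y=1-e^{-t}$. Let $Z$ be uniform on $\{1,\dots,N\}$. Give each covariate value one of two types, independently and with equal probability.

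- Type 0: $T\sim\mathrm{Unif}(0,1/2)$, with no censoring.
- Type 1: $T\sim\mathrm{Unif}(1/2,1)$. Independently of $T$, with probability $1/2$ we have $C\sim\mathrm{Unif}(0,1/4)$, and otherwise there is no censoring.

Consider a new observation whose covariate does not occur in the sample. Its type is independent of its predicted CDF $\Phi$. Averaged over the type, $T$ has CDF $\hat F$. Given $\Phi$, the expected excess Brier score is therefore

$$\int_0^\tau(\Phi-\hat F)^2dt\ge b:=\int_0^{1/2}\{\Phi(y)-y\}^2dy.$$

Put $\eta=1/40$ and $K=3/\eta^3$. If $\Phi(y)\le y+\eta$ for all $y\le1/2-\eta$, then type 0 events and censored observations give

$$\mathbb E[q(1/2)\mid\Phi]\ge\Big(\frac12-\eta\Big)+\frac14\Big(\frac14-\eta\Big)=\frac12+\frac1{32}.$$

Otherwise, monotonicity of $\Phi$ gives $b\ge\eta^3/3$. In both cases,

$$\mathbb E[q(1/2)\mid\Phi]-\frac12+Kb\ge\frac1{32}.$$

The new covariate occurs in the sample with probability at most $n/N$, and all quantities are bounded. For large $N$, some assignment of types therefore satisfies

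$$\mathbb E\{H_{\mathcal Z}(1/2)-1/2\}+K\{\mathbb E\,\mathrm{IBS}(\Phi)-\mathrm{IBS}(\hat F)\}\ge\frac1{64}.$$

The claim follows with $c_2=1/(128K)$. □
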